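# Bounded Independence in Permutation-Invariant Domains

Claude

*Autonomous unpublished manuscript*

Wimmer [2016] carried the noise sensitivity method from the Boolean hypercube to the symmetric group, whose uniform distribution is not a product distribution. We show that, as far as low-degree polynomials are concerned, the symmetric group can be replaced by a product space. There is a map from a product space to $S_n$, computing each value $\sigma(i)$ from a constant number of adaptively chosen coordinates, under which every $20k$-wise uniform random permutation is close to the image of a $k$-wise independent distribution, for all $k\le n^{0.01}$. With $O(\log n)$ coordinates per value, the product space can be the hypercube, with no loss in $k$ and no restriction on it. Approximating and sandwiching polynomials pass through these maps.

It follows that polylogarithmically independent permutations fool constant-depth circuits. We also prove that $O(1/\epsilon^2)$-wise uniform permutations fool halfspaces, which is optimal. This lowers the time for agnostically learning a halfspace under a permutation-invariant distribution from $n^{O(1/\epsilon^4)}$ to $n^{O(1/\epsilon^2)}$, and it requires the invariance only on $O(1/\epsilon^2)$ coordinates at a time.

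Additional Key Words and Phrases: Learning theory, pseudorandomness, switching networks, representation theory of the symmetric group

## 1. INTRODUCTION

This article has three parts. We:

- Give a change of variables that reduces polynomial approximation and bounded independence on $S_n$ to the same questions on a product space.
- Deduce the theorems of Bazzi [2009] and Braverman [2010] for random permutations.
- Determine the sandwiching degree of linear threshold functions over $S_n$, and apply it to agnostic learning.

Our motivation is the program of Wimmer [2016]: to find out how much of the theory built on independent coordinates survives when independence is replaced by symmetry. Wimmer bounds the noise sensitivity of a function on $S_n$ by restricting it to copies of the hypercube. This works because noise sensitivity involves only two points at a time. Stronger statements, such as the existence of a polynomial that lies above a function everywhere, do not transfer in this way. Polynomials found on different hypercubes need not fit together.

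It is also not enough to observe that a few values of a random permutation are nearly independent. The number of repeated values has degree 2, is of order $n$ for independent values, and is zero for a permutation. Moreover, almost $k$-wise independence can fail to fool even a DNF [Alekseev et al. 2025a].

We instead write the whole permutation as a function of independent variables. We use $[n]$ for $\{1,\dots,n\}$.

*Definition 1.1.* A *network* of depth $L$ is a sequence of $L$ partitions of $[n]$, called *layers*. Each block of size at least two is a *switch*, and a *setting* of a switch is a permutation of its block. Let $\Omega$ be the product of the sets of settings, with the uniform distribution. For $x\in\Omega$, the permutation $\Phi(x)\in S_n$ is obtained by applying the layers in order. The network is *binary* if all switches have size two, in which case $\Omega$ is a hypercube.

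If $\sigma=\Phi(x)$, then $\sigma(i)$ and $\sigma^{-1}(j)$ can each be found by reading at most one switch per layer.

### 1.1. The Framework

A function on a product space has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. We use the same definition on $S_n$, with coordinates $\sigma(1),\dots,\sigma(n)$. A distribution on $\Omega$ is *$k$-wise independent*, and a distribution on $S_n$ is *$k$-wise uniform*, if it gives every function of degree at most $k$ the same mean as the uniform distribution does. It *$\epsilon$-fools* $f$ if the two means of $f$ differ by at most $\epsilon$. Unmarked expectations and norms refer to the uniform distribution, or to the given measure on a general product space.

An algorithm *agnostically learns* a class $\mathcal C$ under a distribution $\mathcal D$ if, from arbitrarily labeled examples drawn from $\mathcal D$, it finds a hypothesis whose expected error is at most $\epsilon$ more than that of the best member of $\mathcal C$.

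## 2. POLYNOMIALS FOR LEARNING AND PSEUDORANDOMNESS

One notion of approximation serves both purposes.

*Definition 2.1.* An *$\epsilon$-sandwich of degree $k$* for $f$ is a pair of functions $p_-,p_+$ of degree at most $k$ such that $p_-\le f\le p_+$ everywhere and $\mathbf E[p_+-p_-]\le\epsilon$.

If $f$ has such a sandwich, then every $k$-wise uniform or $k$-wise independent distribution $\nu$ $\epsilon$-fools $f$, and $\mathbf E_\nu|f-p_+|\le\epsilon$. The second property is what $L_1$ regression needs. If every $f\in\mathcal C$ is within $\epsilon$ in $L_1(\mathcal D)$ of the span of $M$ given features, then $\mathcal C$ can be agnostically learned to accuracy $O(\epsilon)$ in time $\mathrm{poly}(M,1/\epsilon)$. This is the theorem of Kalai et al. [2008], in the form used by Feldman and Kothari [2015].

We will use the following results on the hypercube.

THEOREM 2.2. *Let $0<\epsilon\le1/2$. A DNF with $m$ terms has an $\epsilon$-sandwich of degree $O(\log^2(m/\epsilon))$* [Bazzi 2009; Razborov 2009]. *A circuit of size $s\ge2$ and depth $d$ has one of degree $(\log(s/\epsilon))^{O(d)}$* [Braverman 2010; Tal 2017].

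For halfspaces on the hypercube, Diakonikolas et al. [2010a] obtain sandwiching degree $O(\epsilon^{-2}\log^2(1/\epsilon))$. Gopalan et al. [2010] treat product distributions under a moment condition. Without the sandwiching property, noise sensitivity gives $L_1$ approximations of degree $O(\epsilon^{-2}\log(1/\epsilon))$ [Feldman et al. 2020]. Blais et al. [2010] extend the noise sensitivity method to all product distributions, and Wimmer [2016] extends it to $S_n$. We know of no earlier analogue of Theorem 2.2 for $S_n$, even for DNFs.

Shallow networks that turn uniform settings into a nearly uniform permutation are known. Håstad [2006] obtains constant depth with large switches. For binary networks, Czumaj [2015] obtains depth $O(\log^2n)$ and Mironov [2026] obtains $O(\log n)$. Kaplan et al. [2009] use pseudorandom choices in a shuffle to build particular almost $k$-wise uniform families. We need the opposite direction: *every* $k$-wise uniform family should arise from $k$-wise independent settings.

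Three other lines of work are related. Chandrasekaran et al. [2026] move polynomial approximations to graphical models, originally by means of samplers with low-degree inverters. Our networks play that role for $S_n$. Filmus et al. [2024] couple $S_n$ with a product space to prove hypercontractivity. Finally, indifferentiability proofs for the Feistel network [Coron et al. 2016] simulate the internal variables of a construction from queries to its output. Their error is polynomially small in the domain size, whereas we need error $n^{-\Omega(k)}$ on every set of $k$ variables.

## 3. OVERVIEW OF RESULTS

*Definition 3.1.* A network $\Phi$ *transfers degree $k$ to degree $k'$ with error $\gamma$* if the following hold for all $f:S_n\to[-1,1]$, $0\le\epsilon\le1$, and $1\le q\le\infty$.

(a) Every $k'$-wise uniform distribution on $S_n$ is within total variation distance $\gamma$ of the image under $\Phi$ of a $k$-wise independent distribution.

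(b) If $f\circ\Phi$ has an $\epsilon$-sandwich of degree $k$, then $f$ has an $(\epsilon+\gamma)$-sandwich of degree $k'$.

(c) If $f\circ\Phi$ is within $\epsilon$ in $L_q$ of a function of degree at most $k$, then $f$ is within $\epsilon+\gamma$ in $L_q$ of a function of degree at most $k'$.

Here is our main theorem.

THEOREM 3.2. *There are absolute constants $C$ and $n_0$ such that, for all integers $n\ge n_0$ and $r\ge1$:*

*(i) Some network of depth at most $Cr$ transfers degree $k$ to degree $20k$ with error $n^{-r}$, for every $k\le n^{0.01}$.*

*(ii) Some binary network of depth at most $Cr\log n$ transfers degree $k$ to degree $k$ with error $n^{-r}$, for every $k$.*

For fixed $r$, the depth in (ii) is optimal up to a constant, since a point must be able to reach most positions. The large alphabets in (i) are also needed. If each variable takes only $n$ values, then even sampling a nearly uniform permutation requires $(\log n)^{\Omega(1)}$ reads per value [Alekseev et al. 2025b].

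A *circuit over $S_n$* is an unbounded fan-in AND/OR/NOT circuit whose inputs are conditions $\sigma(i)\in T$ or $\sigma^{-1}(j)\in T$, for sets $T\subseteq[n]$. Inputs count toward its size. Part (ii) gives the following.

THEOREM 3.3. *Let $0<\epsilon\le 1/2$. A circuit over $S_n$ of size $s$ and depth $d$ has an $\epsilon$-sandwich of degree $k=(\log(sn/\epsilon))^{O(d)}$, and so is $\epsilon$-fooled by every $k$-wise uniform distribution. For a DNF of width $w$, one can take $k=O(w^2\log^2(n/\epsilon))$.*

Part (i) gives reductions that do not depend on $n$. A *polynomial threshold function of degree $d$* is the sign of a function of degree at most $d$.

THEOREM 3.4. *Suppose that polynomial threshold functions of degree $Cd$ have $\epsilon$-sandwiches of degree $K\ge1$ on every finite product space. Then polynomial threshold functions of degree $d$ on $S_n$ have $2\epsilon$-sandwiches of degree $20K$ for all large $n$, and of degree $\mathrm{poly}(K,1/\epsilon)$ for all $n$. The same holds for DNFs, with width in place of degree.*

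Theorem 3.4 is a reduction, and we do not bound $K$ in general. For degree 1, which is Wimmer's class, we obtain the sharp bound directly.

THEOREM 3.5. *Every linear threshold function $f(\sigma)=\mathrm{sgn}(\sum_iw_{i,\sigma(i)}-\theta)$ has an $O(1/\sqrt k)$-sandwich of degree $k$, for every $k\ge1$. No better rate holds uniformly in $n$.*

Our application to learning needs only a weak form of permutation invariance.

*Definition 3.6.* A distribution on $[B]^n$ is *$k$-locally invariant* if, conditioned on the number of occurrences of each letter, all ordered tuples of $\min(k,n)$ distinct coordinates have the same joint distribution.

THEOREM 3.7. *For some $k=O(1/\epsilon^2)$, linear threshold functions can be agnostically learned in time $n^{O(1/\epsilon^2)}$ under every $k$-wise uniform distribution on $S_n$. The functions $\mathrm{sgn}(\sum_iw_{i,x_i}-\theta)$ can be agnostically learned in time $n^{O(1/\epsilon^2+B)}$ under every $k$-locally invariant distribution on $[B]^n$.*

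We prove Theorem 3.5 in Section 5 and Theorem 3.2 in Section 6. These two sections are independent. The remaining theorems are proved in Section 7. We make no attempt to optimize constants.

## 4. PRELIMINARIES

### 4.1. Product Spaces

A function on a product space has the Efron–Stein decomposition
$$g=\sum_Sg_S,\qquad g_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbf E[g\mid x_T]. \tag{1}$$
Write $g^{\le k}=\sum_{|S|\le k}g_S$. Then $g$ has degree at most $k$ exactly when $g=g^{\le k}$. A density $g$ is $k$-wise independent exactly when $g^{\le k}=1$. With $N$ coordinates, we have $\sum_{|S|\le k}2^{|S|}\le(2N+1)^k$.

### 4.2. Representation Theory

For the standard facts below, see Diaconis [1988] and Fulton [1997]. The irreducible representations $\rho_\lambda$ of $S_n$ are indexed by partitions $\lambda\vdash n$. We take them to be real orthogonal, acting on spaces $V_\lambda$ of dimension $d_\lambda$. The *level* of $\lambda$ is $\ell=\ell(\lambda)=n-\lambda_1$. Fewer than $2^\ell$ partitions have a given level $\ell\ge1$.

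We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a function $h$ on $S_n$, put $M_\lambda=\mathbf E[h(\sigma)\rho_\lambda(\sigma)]$. Then
$$h(\sigma)=\sum_\lambda d_\lambda\operatorname{tr}\big(M_\lambda^T\rho_\lambda(\sigma)\big).$$
The terms of level at most $k$ form the orthogonal projection $h^{\le k}$ onto functions of degree at most $k$ [Ellis et al. 2011]. The remainder satisfies
$$\|h^{>k}\|_\infty\le\sum_{\ell(\lambda)>k}d_\lambda^2\,\|M_\lambda\|. \tag{2}$$
This way of analyzing shuffles goes back to Diaconis and Shahshahani [1981].

We measure the size of $\lambda$ by
$$Q_\lambda=\prod_{i\ge2}(n/\lambda_i)^{\lambda_i}.$$
For $i\ge2$ we have $\lambda_i\le\min(\ell,n/2)$. Also $d_\lambda\le n!/\prod_i\lambda_i!\le\min(n^\ell,e^\ell Q_\lambda)$. Hence
$$\max\big(2^\ell,(n/\ell)^\ell\big)\le Q_\lambda\le n^\ell,\qquad d_\lambda\le\min(n^\ell,Q_\lambda^3). \tag{3}$$

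### 4.3. Young Subgroups and Tableaux

A partition of the set $[n]$ determines the Young subgroup of permutations that preserve every block. The average of $\rho_\lambda$ over this subgroup is an orthogonal projection $P$, which we call the *projection of the partition*. We use the following facts.

- *Young's rule.* The rank of $P$ is the number of semistandard tableaux of shape $\lambda$ whose content is the list of block sizes. In particular, $V_\lambda$ occurs in the space of functions on ordered $j$-tuples of distinct points exactly when $\ell(\lambda)\le j$.
- *Branching.* When $V_\lambda$ is restricted to the subgroup fixing $t$ given points, every constituent has level between $\ell-t$ and $\ell$.
- *Frobenius's formula.* The normalized character of a transposition is the sum of the contents of $\lambda$ divided by $\binom n2$. It is therefore at most $(\lambda_1-1)/(n-1)$, and a transposition fixes a subspace of dimension at most $(1-\frac{\ell}{2n})d_\lambda$.

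## 5. LINEAR THRESHOLD FUNCTIONS AND BOUNDED INDEPENDENCE IN $S_n$

Let $W(\sigma)=\sum_iw_{i,\sigma(i)}$. We find a scale at which $W$ is well spread out, but at which smooth functions of $W$ still have low degree. Both properties are governed by
$$V(w)=n\,\mathbf E\min(1,\Delta^2),\qquad\Delta(i,i',j,j')=w_{ij}+w_{i'j'}-w_{ij'}-w_{i'j},$$
where $i,i',j,j'$ are independent and uniform in $[n]$.

### 5.1. Anticoncentration

LEMMA 5.1. *If $n\ge4$ and $V(w)=K>0$, then $W$ lies in any given unit interval with probability $O(1/\sqrt K)$.*

PROOF. We restrict to a hypercube, as Wimmer [2016] does. Choose uniformly a permutation $\sigma$, a sequence of $\lfloor n/2\rfloor$ disjoint ordered pairs $(i_t,i_t')$, and bits $y_t$. Then $\sigma'=\sigma\prod_t(i_t\,i_t')^{y_t}$ is uniform, and
$$W(\sigma')=W(\sigma)-\sum_ty_t\Delta_t,\qquad\Delta_t=\Delta\big(i_t,i_t',\sigma(i_t),\sigma(i_t')\big).$$
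Let $Y=\sum_t\min(1,\Delta_t^2)$. By the concentration function inequality of Esseen [1968], the probability over $y$ that $\sum_ty_t\Delta_t$ lies in a given unit interval is $O(Y^{-1/2})$.

Each quadruple is uniform subject to $i\ne i'$ and $j\ne j'$, and $\Delta$ vanishes on all other quadruples. So $\mathbf EY\ge K/3$. The joint law of two of the quadruples is at most $1+O(1/n)$ times the product of their laws. Since $Y\le n$,
$$\operatorname{Var}Y\le\mathbf EY+O(1/n)(\mathbf EY)^2=O(\mathbf EY).$$
By Chebyshev's inequality, $Y\ge K/6$ except with probability $O(1/K)$. This proves the lemma for $K\ge1$, and for $K<1$ it is trivial. $\square$

### 5.2. Smooth Functions

Expanding a smoothed threshold in a Taylor series is the method of Diakonikolas et al. [2010b]. We combine it with inclusion–exclusion over the large weights.

LEMMA 5.2. *Let $V(w)\le K$, and let $G:\mathbb R\to\mathbb R$ satisfy $|G^{(j)}|\le16^{-j}$ for all $j\ge0$. For every even $q\ge2$, the function $G(W)$ has a $(6\cdot2^{-q}e^{40K})$-sandwich of degree $2q$.*

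PROOF. For fixed $i',j'$, replacing $w_{ij}$ by $\Delta(i,i',j,j')$ changes $W$ by a constant, which we absorb into $G$. By choosing $i',j'$ well, we may therefore assume
$$\frac1n\sum_{i,j}\min(1,w_{ij}^2)\le K. \tag{4}$$

Call $(i,j)$ *large* if $|w_{ij}|>1$. Let $\Lambda$ be the set of large pairs of the form $(i,\sigma(i))$, and let $Z=|\Lambda|$. Set $a_{ij}=0$ on large pairs and $a_{ij}=w_{ij}$ otherwise. Let $\bar a_i$ be the mean of row $i$, and let $X=\sum_i(a_{i,\sigma(i)}-\bar a_i)$. Both $X$ and $Z$ have degree at most 1. After another translation of $G$, we have $W=X+w(\Lambda)$, where $w(T)$ is the total weight of a set $T$ of pairs.

For a set $T$ of large pairs, define
$$G_T(u)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}G\big(u+w(T')\big).$$
Then $G(W)=\sum_{T\subseteq\Lambda}G_T(X)$ and $|G_T^{(j)}|\le2^{|T|}16^{-j}$. Let $\widetilde G_T$ be the Taylor polynomial of $G_T$ at 0 of degree $q-1$, and put
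$$p=\sum_{|T|<q}\mathbf 1[T\subseteq\Lambda]\,\widetilde G_T(X).$$

Dropping the sets with $|T|\ge q$ has no effect if $Z<q$. If $Z\ge q$, it changes the sum by at most
$$1+\sum_{j<q}2^j\binom Zj\le3^q\binom Zq,$$
because $\binom Zj\le\binom Zq\binom qj$. Adding the Taylor remainders gives $|G(W)-p|\le R$, where
$$R=3^q\binom Zq+\frac{(X/16)^q}{q!}\sum_{j<q}2^j\binom Zj.$$
Both $p$ and $R$ have degree at most $2q$, and
$$R\le2^{-q}\big(7^Z+3^Ze^{|X|/8}\big).$$

To bound $\mathbf ER$, we use the permanent inequality of Carlen et al. [2006]. It states that, for nonnegative functions $f_i$ on $[n]$,
$$\mathbf E\prod_if_i(\sigma(i))\le\prod_i\big(\mathbf E_jf_i(j)^2\big)^{1/2}.$$
Together with (4), this gives $\mathbf E\,9^Z\le e^{40K}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, it also gives $\mathbf E\,e^{\pm X/4}\le e^{K/8}$. By Cauchy–Schwarz, $\mathbf ER\le3\cdot2^{-q}e^{40K}$. The required sandwich is $p\pm R$. $\square$

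### 5.3. The Sandwich

PROOF OF THEOREM 3.5. We may assume that $k$ exceeds a large constant. We may also assume $k<n$, since every function on $S_n$ has degree at most $n$. Put $K=k/1000$.

Perturb $\theta$ and then $w$, without changing $f$, so that $W$ never equals $\theta$ and so that $\Delta\ne0$ whenever $i\ne i'$ and $j\ne j'$. As $t$ goes from 0 to $\infty$, the quantity $V(tw)$ increases continuously from 0 to $n(1-1/n)^2>K$. After scaling $w$ and $\theta$, we have $V(w)=K$.

Beurling's function $\mathcal B$ is entire of exponential type $2\pi$ and satisfies
$$-\mathcal B(-u)\le\mathrm{sgn}(u)\le\mathcal B(u),\qquad\mathcal B(u)+\mathcal B(-u)=2\Big(\frac{\sin\pi u}{\pi u}\Big)^2$$
on the real line [Vaaler 1985]. Define
$$G_\pm(u)=\pm\mathcal B\Big(\pm\frac{u-\theta}{32\pi}\Big).$$
Then $G_-(W)\le f\le G_+(W)$, and the gap is $O(1/(1+(W-\theta)^2))$. Summing Lemma 5.1 over unit intervals shows that the mean gap is $O(1/\sqrt k)$.

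The functions $G_\pm$ are bounded by 3 and have exponential type $1/16$. Bernstein's inequality gives $|G_\pm^{(j)}|\le3\cdot16^{-j}$. Apply Lemma 5.2 to $G_\pm/3$, with $q$ the largest even integer at most $k/2$. This gives $2^{-\Omega(k)}$-sandwiches of degree $k$ for $G_+(W)$ and $G_-(W)$. The upper polynomial of the first and the lower polynomial of the second form the required sandwich for $f$.

For optimality, fix $k$ and let $n$ be even. Let $W$ count the $i\le n/2$ with $\sigma(i)\le n/2$, and take $\theta=\mathbf EW$. Averaging on both sides over $S_{n/2}\times S_{n/2}$ turns an $\epsilon$-sandwich into a pair of univariate polynomials in $W$ of degree at most $k$. As $n\to\infty$, the standardized $W$ tends to a Gaussian, with convergence of all moments. Along a subsequence the polynomials converge to an $\epsilon$-sandwich for $\mathrm{sgn}$ under the Gaussian measure. Its gap is nonnegative everywhere and at least 2 at the origin. Gauss–Hermite quadrature with $2k+1$ nodes integrates the gap exactly and gives the origin weight $\Omega(1/\sqrt k)$. Hence $\epsilon=\Omega(1/\sqrt k)$. $\square$

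## 6. NETWORKS AND FOURIER ANALYSIS

Throughout this section, $n$ exceeds a sufficiently large absolute constant.

### 6.1. Restrictions

A *restriction* $(S,\alpha)$ freezes a set $S$ of switches at settings $\alpha$ and leaves the others uniform. Let $h_{S,\alpha}$ be the density of the resulting permutation, and let $M_\lambda$ be its Fourier coefficient at $\lambda$.

The matrix $M_\lambda$ is a product with one factor $UP$ per layer. Here $P$ is the projection of the partition obtained by splitting the layer's frozen switches into singletons. The orthogonal matrix $U$ represents the frozen settings, and it commutes with $P$. Every factor has norm at most 1.

We will arrange that freezing a few switches, in any way, affects essentially only the low levels.

*Definition 6.1.* A network is a *$(k,k')$-filter* if every restriction of at most $k$ switches satisfies
$$\sum_{\ell(\lambda)>k'}d_\lambda^2\,\|M_\lambda\|\le n^{-(k+1)}.$$

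LEMMA 6.2. *Suppose that a network with at most $n^2$ switches is both a $(0,0)$-filter and a $(k,k')$-filter. Then the concatenation $\Phi$ of $5r$ copies of it transfers degree $k$ to degree $k'$ with error $n^{-r}$.*

PROOF. Let $N$ be the number of switches of $\Phi$. Put $\eta=n^{-5r(k+1)}$ and $\delta=n^{-5r}$. Since $2N+1\le n^{3r}$, we have $(2N+1)^k\eta\le\delta$. The Fourier coefficients of the copies multiply, so (2) gives
$$\|h_{S,\alpha}^{>k'}\|_\infty\le\eta\quad\text{for }|S|\le k,\qquad\|h_\emptyset-1\|_\infty\le\delta. \tag{5}$$

For $g:\Omega\to\mathbb R$, define
$$\Phi_*g(\sigma)=h_\emptyset(\sigma)\,\mathbf E[g\mid\Phi=\sigma].$$
This operator preserves nonnegativity and means, and $\Phi_*(f\circ\Phi)=fh_\emptyset$. By Jensen's inequality, its norm on $L_q$ is at most $1+\delta$.

*Part (a).* Let $\phi$ be a $k'$-wise uniform density on $S_n$, and let $H=\phi\circ\Phi$. For $|S|\le k$,
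$$\mathbf E[H\mid x_S=\alpha]=\mathbf E[\phi\,h_{S,\alpha}]=1+\mathbf E[\phi\,h_{S,\alpha}^{>k'}]\in[1-\eta,1+\eta].$$
Applying (1) to $H-1$ gives $\|H^{\le k}-1\|_\infty\le\delta$. Define
$$H'=\frac{H-H^{\le k}+1+\delta}{1+\delta}.$$
Then $H'\ge H/(1+\delta)\ge0$ and $(H')^{\le k}=1$. So $H'$ is a $k$-wise independent density. Its image has density
$$\Phi_*H'\ge\phi\,h_\emptyset/(1+\delta)\ge(1-2\delta)\phi,$$
and is therefore within total variation distance $2\delta$ of $\phi$.

*Parts (b) and (c).* Let $g$ have degree at most $k$. We have $\Phi_*g_S=\mathbf E_\alpha[g_S(\alpha)h_{S,\alpha}]$, and $\|g_S\|_1\le2^{|S|}\|g\|_1$ by (1). Summing (5) over $S$ gives
$$\|(\Phi_*g)^{>k'}\|_\infty\le\delta\|g\|_1. \tag{6}$$

If $g_\pm$ is an $\epsilon$-sandwich for $f\circ\Phi$, then $\|g_\pm\|_1\le2$ and $\Phi_*g_-\le fh_\emptyset\le\Phi_*g_+$. By (5) and (6), the functions $(\Phi_*g_\pm)^{\le k'}\pm3\delta$ form an $(\epsilon+6\delta)$-sandwich for $f$.

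If $\|f\circ\Phi-g\|_q\le\epsilon$, then again $\|g\|_1\le2$, and
$$\|f-(\Phi_*g)^{\le k'}\|_q\le\delta+(1+\delta)\epsilon+2\delta\le\epsilon+4\delta.$$
Since $6\delta\le n^{-r}$, the lemma follows. $\square$

### 6.2. Tableaux and Ranks

We next show that the projection of a layer retains only a small fraction of each representation. Write $m^{(a)}=m(m+1)\cdots(m+a-1)$ and $(n)_\ell=n(n-1)\cdots(n-\ell+1)$.

LEMMA 6.3. *Let $P$ be the projection on $V_\lambda$ of a partition with $m$ blocks. If $P\ne0$, then $\lambda_1\ge n/m$ and*
$$\frac{\operatorname{tr}P}{d_\lambda}\le\exp\Big(\ell\cdot\frac{1+\ln\lambda_1}{\lambda_1}\Big)\frac{\prod_{i\ge2}m^{(\lambda_i)}}{(n)_\ell}.$$

PROOF. A semistandard tableau with entries in $[m]$ has at most $m$ rows, which gives the first claim.

Let $\mu=(\lambda_2,\lambda_3,\dots)\vdash\ell$. A tableau of shape $\lambda$ with prescribed content is determined by the part below its first row. By Young's rule and the hook-content formula,
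$$\operatorname{tr}P\le\frac{d_\mu}{\ell!}\prod_{(i,j)\in\mu}(m+j-i)\le\frac{d_\mu}{\ell!}\prod_{i\ge2}m^{(\lambda_i)}.$$
Let $\mu_j'$ be the column lengths of $\mu$. The hook length formula gives
$$d_\lambda=\frac{d_\mu\,(n)_\ell}{\ell!}\prod_{j=1}^{\lambda_1}\Big(1+\frac{\mu'_j}{\lambda_1-j+1}\Big)^{-1}.$$
The numbers $\mu_j'$ are nonincreasing and sum to $\ell$, while $1/(\lambda_1-j+1)$ increases with $j$. By Chebyshev's sum inequality,
$$\sum_j\frac{\mu_j'}{\lambda_1-j+1}\le\frac{\ell}{\lambda_1}(1+\ln\lambda_1).$$
The lemma follows from $1+u\le e^u$. $\square$

COROLLARY 6.4. *Let $\ell\ge1$. There is an absolute constant $c>0$ such that:*

*(a) If the partition has at most $2n^{0.99}$ blocks, then $\operatorname{tr}P/d_\lambda\le Q_\lambda^{-1/200}$.*

*(b) If the partition has at least $0.4n$ blocks of size two, then $\operatorname{tr}P/d_\lambda\le e^{-c\ell}$.*

PROOF. (a) We may assume $P\ne0$. Then $\lambda_1\ge n^{0.01}/2$, so the exponential factor in Lemma 6.3 is at most $1.01^\ell$. We have $(n)_\ell\ge(n/e)^\ell$, and $m^{(a)}\le(m+a/2)^a$ by the AM–GM inequality. For $i\ge2$, put $y_i=\lambda_i/n\in[1/n,1/2]$. Then
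$$\frac{\operatorname{tr}P}{d_\lambda}\le\prod_{i\ge2}\big(1.38\,y_i+6n^{-0.01}\big)^{\lambda_i}.$$
Now $1.38\,y_i\le0.98\,y_i^{1/2}$ and $6n^{-0.01}\le0.02\,y_i^{1/200}$. Each bracket is therefore at most $y_i^{1/200}$.

(b) Here $m\le0.6n$. If $\ell\le n/10$, then Lemma 6.3 gives the bound $(1.01\cdot0.7/0.9)^\ell\le0.8^\ell$.

Suppose that $\ell>n/10$. Take the transpositions $\tau_1,\dots,\tau_t$ of $t=\lfloor n/40\rfloor$ of the blocks of size two. Let $V_i\subseteq V_\lambda$ be the subspace fixed by $\tau_1,\dots,\tau_i$. It is a representation of the symmetric group on the other $n-2i$ points. By branching, its constituents have level at least $\ell-2i\ge n/20$. Frobenius's formula gives $\dim V_{i+1}\le\frac{39}{40}\dim V_i$ for $i<t$. The range of $P$ lies in $V_t$, so $\operatorname{tr}P/d_\lambda\le(39/40)^t\le e^{-c\ell}$. $\square$

### 6.3. Random Wiring

Fix one partition as a template. A *randomly wired* network consists of $L$ copies of the template, each relabeled by an independent uniform permutation. We name restrictions in the coordinates of the template, so the set of restrictions does not depend on the wiring.

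LEMMA 6.5. *For a fixed restriction, with projections $P_1,\dots,P_L$,*
$$\mathbf E\,\|M_\lambda\|_F^2=d_\lambda\prod_{t=1}^L\frac{\operatorname{tr}P_t}{d_\lambda},$$
*where the expectation is over the wiring.*

PROOF. Layer $t$ contributes the factor $Y_t=\rho_\lambda(\pi_t)U_tP_t\rho_\lambda(\pi_t)^{-1}$, with $\pi_t$ uniform. By Schur's lemma, $\mathbf E[Y_tY_t^T]=(\operatorname{tr}P_t/d_\lambda)I$. So $\mathbf E\|XY_t\|_F^2=\|X\|_F^2\operatorname{tr}P_t/d_\lambda$ for every fixed matrix $X$. Apply this once per layer, starting from $X=I$. $\square$

This suffices for binary networks.

PROOF OF THEOREM 3.2(ii). Take a template with $\lfloor n/2\rfloor$ pairs, and let $L=\lceil C_1\log n\rceil$. Fix $\lambda$ of level $\ell\ge1$, and consider restrictions of at most $\ell$ switches. There are at most $(nL+1)^\ell\le n^{2\ell}$ of them.

In such a restriction, at most 20 layers have more than $n/20$ frozen switches. Corollary 6.4(b) applies to all the other layers. By Lemma 6.5 and Markov's inequality, the probability that one of these restrictions has $\|M_\lambda\|>n^{-4\ell}$ is at most
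$$n^{2\ell}\cdot n^{8\ell}\cdot n^\ell e^{-c\ell(L-20)}\le8^{-\ell},$$
provided $C_1$ is large enough. These probabilities sum to less than 1 over all $\lambda$. Fix a wiring for which none of the events occurs.

For every $k\ge0$ and every restriction of at most $k$ switches,
$$\sum_{\ell(\lambda)>k}d_\lambda^2\|M_\lambda\|\le\sum_{\ell>k}2^\ell n^{2\ell}n^{-4\ell}\le n^{-(k+1)}.$$
So the network is a $(k,k)$-filter for every $k$, and Lemma 6.2 applies. $\square$

### 6.4. Angles Between Young Subgroups

A large switch has too many settings for this union bound to work at low levels. There we use an estimate that does not involve the settings. For a partition of a set $X$, its *averaging operator* $\Pi$ is the orthogonal projection of $\mathbb R^X$ onto the functions that are constant on blocks. Inner products in this subsection and the next use counting measure.

LEMMA 6.6. *Consider two partitions of $X$ in which every block is a singleton or has size at least $b$. Let $\beta$ be the norm of $\Pi_1\Pi_2$ on the space $\mathbf 1^\perp$ of functions with sum zero. On an irreducible representation of the symmetric group of $X$ of level $1\le\ell\le b$, the projections of the two partitions satisfy*
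$$\|P_1P_2\|\le\Big(C_2\big(\beta+(\ell/b)^{1/4}\big)\Big)^\ell,$$
*where $C_2$ is an absolute constant.*

PROOF. By Young's rule, we can realize the representation as a space of functions on $X^\ell$ supported on tuples of distinct points. Summing out a coordinate is an equivariant map to functions on distinct $(\ell-1)$-tuples, where the representation does not occur. That map is therefore zero, and our space lies in $(\mathbf 1^\perp)^{\otimes\ell}$.

Put $\kappa=\sqrt{b/\ell}\ge1$ and $T_t=\Pi_t+\kappa(I-\Pi_t)$ for $t=1,2$. We claim that every $F$ in the range of $P_t$ satisfies
$$\langle F,T_t^{\otimes\ell}F\rangle\le C_3^\ell\,\|F\|^2 \tag{7}$$
for an absolute constant $C_3\ge1$.

Split $X^\ell$ into boxes, each a product of $\ell$ blocks. The operator $T_t^{\otimes\ell}$ acts on each box separately. The Young subgroup is transitive on the distinct tuples in a box, so on that box $F$ is a multiple of the indicator of distinctness. This indicator factors over the blocks, and $T_t$ is the identity on a singleton block.

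It is therefore enough to consider a block $J$ of size $s\ge b$ that is used by $m$ coordinates, where $1\le m\le\ell$. Let $D$ be the indicator of distinctness on $J^m$. If we redraw $j$ specified entries of a distinct tuple independently from $J$, the tuple stays distinct with probability
$$\frac{(s-m+1)(s-m+2)\cdots(s-m+j)}{s^j}=\mathbf E\,(\Gamma/s)^j.$$
Here $\Gamma$ is a sum of $s-m+1$ independent exponential variables of mean 1. Expanding the tensor power of $T_t=\kappa I+(1-\kappa)\Pi_t$ now gives
$$\frac{\langle D,T_t^{\otimes m}D\rangle}{\langle D,D\rangle}=\mathbf E\Big(1+(\kappa-1)(1-\Gamma/s)\Big)^m\le\big(1+\kappa\,\|1-\Gamma/s\|_m\big)^m.$$
The standard moment bound for sums of exponential variables gives $\|\Gamma-s\|_m=O(\sqrt{ms}+m)$. Hence $\|1-\Gamma/s\|_m=O(\sqrt{m/s})=O(1/\kappa)$, and the ratio is at most $C_3^m$. Multiplying over blocks and summing over boxes proves (7).

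Let $F_1,F_2$ be unit vectors in the ranges of $P_1,P_2$, and put $F_t'=(T_t^{1/2})^{\otimes\ell}F_t$. These vectors lie in $(\mathbf 1^\perp)^{\otimes\ell}$, and by (7) they have norm at most $C_3^{\ell/2}$. Also
$$\langle F_1,F_2\rangle=\big\langle F_1',\,(T_1^{-1/2}T_2^{-1/2})^{\otimes\ell}F_2'\big\rangle.$$
Each $T_t^{-1/2}$ is a contraction within $\kappa^{-1/2}$ of $\Pi_t$. So $T_1^{-1/2}T_2^{-1/2}$ has norm at most $\beta+2\kappa^{-1/2}$ on $\mathbf 1^\perp$. The lemma follows, since $\|P_1P_2\|$ is the largest possible value of $\langle F_1,F_2\rangle$. $\square$

### 6.5. Constant Depth

We treat the low and high levels with separate networks.

PROPOSITION 6.7. *There is a network of depth 50 with the following property. If $k\le n^{0.01}$ and $20k<\ell(\lambda)\le n^{0.03}$, then every restriction of at most $k$ switches has $\|M_\lambda\|\le1/Q_\lambda$.*

PROOF. Let $m=\lfloor n^{0.6}\rfloor$. Place each point of $[n]$ independently in a uniform cell of an $m\times m$ array. The rows and the columns give two partitions, with averaging operators $\Pi_1$ and $\Pi_2$. With probability $1-o(1)$, the following hold.

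1. Every row and column has at least $b=n^{0.4}/2$ points.
2. For every $1\le j\le n^{0.01}$, any $j$ rows and any $j$ columns have at most $10j$ points in common.
3. The norm of $\Pi_1\Pi_2$ on $\mathbf 1^\perp$ is $O(n^{-0.2}\sqrt{\log n})$.

The first property follows from the Chernoff bound. The second fails with probability at most
$$\sum_jm^{2j}(nj^2/m^2)^{10j}\le\sum_j(4^{10}n^{-0.6})^j.$$
For the third, let $A$ be the matrix of cell counts. The matrix Bernstein inequality [Tropp 2012] gives $\|A-\mathbf EA\|=O(\sqrt{(n/m)\log n})$ with probability $1-o(1)$. Since $\mathbf EA$ has rank one, this bounds the second singular value of $A$. In the orthonormal bases of normalized block indicators, $\Pi_1\Pi_2$ is $A$ with each row and column divided by the square root of its sum. Its second singular value is thus at most that of $A$ divided by $b$. Its first singular value, 1, belongs to the constants. This gives the third property.

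Fix such an array. The network alternates the two partitions 25 times. Consider a restriction of at most $k$ switches, and one of the 25 pairs of layers. The pair contributes
$$U_2P_2U_1P_1=U_2(P_2P_1)U_1,$$
whose norm is $\|P_1P_2\|$ whatever the frozen settings are.

Let $R_1$ and $R_2$ be the coordinate projections of $\mathbb R^n$ onto the points of the frozen rows and of the frozen columns. Let $E$ be the set of points frozen in both layers. By property 2, $|E|\le10k\le\ell/2$. The same property shows that a row has at most $10k$ points in frozen columns, and likewise with rows and columns exchanged. Hence
$$\|R_2\Pi_1\|,\ \|R_1\Pi_2\|\le\xi:=\sqrt{10k/b}=O(n^{-0.195}).$$

After the frozen switches are split into singletons, the averaging operators become $\Pi_t'=\Pi_t+R_t(I-\Pi_t)$. Let $u,v\in\mathbf 1^\perp$ be unit vectors that vanish on $E$, and expand $\langle\Pi_1'u,\Pi_2'v\rangle$ into four terms. The first is bounded by property 3. The two mixed terms are each at most $\xi$ in absolute value. Since $R_1R_2$ is the coordinate projection onto $E$, the last term equals $\langle R_1R_2\Pi_1u,R_1R_2\Pi_2v\rangle$, which is at most $\xi^2$ in absolute value. So the two split partitions, viewed as partitions of $X=[n]\setminus E$, have $\beta=O(n^{-0.19})$.

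Both Young subgroups fix $E$ pointwise. Restrict $V_\lambda$ to the symmetric group of $X$. By branching, each constituent has level $\ell'\in[\ell/2,\ell]$, and $(\ell'/b)^{1/4}=O(n^{-0.09})$. Lemma 6.6 bounds $\|P_1P_2\|$ on that constituent by $n^{-0.08\ell'}\le n^{-0.04\ell}$. Multiplying over the 25 pairs gives $\|M_\lambda\|\le n^{-\ell}\le1/Q_\lambda$. $\square$

PROPOSITION 6.8. *There is a network of depth 1800 with the following property. If $\ell(\lambda)>n^{0.03}$, then every restriction of at most $n^{0.01}$ switches has $\|M_\lambda\|\le1/Q_\lambda$.*

PROOF. Use random wiring, with a template whose blocks have sizes between $b=\lceil n^{0.01}\rceil$ and $2b$. The number of restrictions is at most
$$\big(1800\,n\,(2b)!+1\big)^{n^{0.01}}\le2^{n^{0.03}}\le Q_\lambda.$$
After the frozen switches are split, every layer has at most $2n^{0.99}$ blocks. By Lemma 6.5, Corollary 6.4(a), and (3),
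$$\mathbf E\|M_\lambda\|_F^2\le Q_\lambda^3\,Q_\lambda^{-1800/200}=Q_\lambda^{-6}.$$
So the probability that some restriction has $\|M_\lambda\|>1/Q_\lambda$ is at most $Q_\lambda\cdot Q_\lambda^2\cdot Q_\lambda^{-6}\le8^{-\ell}$. The sum over $\lambda$ is less than 1. $\square$

PROOF OF THEOREM 3.2(i). Concatenate ten copies of each of the two networks. Let $0\le k\le n^{0.01}$ and $\ell(\lambda)>20k$. Then every restriction of at most $k$ switches has $\|M_\lambda\|\le Q_\lambda^{-10}$.

By (3), we have $Q_\lambda\ge n^{\ell/2}$ if $\ell\le\sqrt n$, and $Q_\lambda\ge2^{\sqrt n}$ otherwise. In both cases $Q_\lambda^2\ge n^{k+1}$. Therefore
$$\sum_{\ell(\lambda)>20k}d_\lambda^2\|M_\lambda\|\le\sum_{\ell(\lambda)>20k}Q_\lambda^{-4}\le n^{-(k+1)}\sum_{\ell\ge1}2^\ell4^{-\ell}=n^{-(k+1)}.$$
The network is a $(k,20k)$-filter of constant depth, including for $k=0$. Lemma 6.2 completes the proof. $\square$

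## 7. APPLICATIONS TO PSEUDORANDOMNESS AND LEARNING

PROOF OF THEOREM 3.3. If $n<n_0$, every function has bounded degree. Otherwise take the binary network with $r=\lceil\log(2/\epsilon)/\log n\rceil$. It has error at most $\epsilon/2$ and depth $L=O(\log(n/\epsilon))$.

Each input of the circuit $f$ is computed by a decision tree of depth $L$ in the switches, and so by a DNF with at most $2^L$ terms. Hence $f\circ\Phi$ has depth at most $d+2$ and size $s(n/\epsilon)^{O(1)}$. Apply Theorem 2.2 with error $\epsilon/2$, and then Definition 3.1(b).

Now let $f$ be a DNF of width $w$. A path through the network is determined by its starting point and the bits along it, so there are at most $n2^L$ paths. Each term of $f$ becomes a disjunction of conjunctions, each of which specifies at most $w$ paths. Thus $f\circ\Phi$ is a DNF with at most $(n2^L+1)^w$ distinct terms, and Theorem 2.2 gives degree $O(w^2\log^2(n/\epsilon))$. $\square$

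PROOF OF THEOREM 3.4. If $n<\max(n_0,1/\epsilon,K^{100})$, use the fact that every function on $S_n$ has degree at most $n$. Otherwise take the network of Theorem 3.2(i) with $r=1$. The indicator of $\sigma(i)=j$ is a sum of indicators of disjoint events, one for each path from $i$ to $j$, and each of these depends on at most $C$ switches. So composition with $\Phi$ multiplies degree and width by at most $C$. Apply Definition 3.1(b). $\square$

PROOF OF THEOREM 3.7. Choose $k=O(1/\epsilon^2)$ so that Theorem 3.5 gives sandwiches whose error is a small constant multiple of $\epsilon$. Under a $k$-wise uniform distribution, the upper polynomial approximates $f$ in $L_1$ to within that error. Regression over the $n^{O(k)}$ indicators of at most $k$ values of $\sigma$ proves the first statement.

For the second, fix the letter counts, and let $z$ be a string with those counts. Put $x_i=z_{\sigma(i)}$. Then $f(x)$ is a linear threshold function of $\sigma$, with a sandwich $p_\pm$ of degree $k$. Define $\bar p_\pm(x)=\mathbf E[p_\pm(\sigma)\mid x]$. Given $x$, the law of $\sigma$ on a set $I$ of coordinates depends only on $x_I$. So $\bar p_\pm$ have degree at most $k$ in $x$, and they sandwich $f$ on the strings with these counts.

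Conditioned on the counts, the law of $k$ coordinates under a $k$-locally invariant distribution equals its average over all choices of coordinates. That average is sampling without replacement from $z$. The mean of $\bar p_+-\bar p_-$ is therefore the same as under a uniform $\sigma$.

Take as features the products of the indicator of a list of letter counts with the indicator of an assignment to at most $k$ coordinates. There are at most $(n+1)^B$ lists, and at most $n$ letters occur in each. So there are $n^{O(k+B)}$ features, and $L_1$ regression completes the proof. $\square$

The same proof, with Theorem 3.3 in place of Theorem 3.5, agnostically learns circuits of size $s$ and depth $d$ in time $n^{O(k+B)}$ under every $k$-locally invariant distribution, where $k=(\log(sn/\epsilon))^{O(d)}$.

Finally, exact $k$-wise uniformity is not essential. Alon and Lovett [2013] show that a distribution whose $k$-wise marginals are within $\epsilon n^{-O(k)}$ of uniform is within $\epsilon$ of a $k$-wise uniform distribution. Theorems 3.3 and 3.5 therefore apply to every construction with that accuracy, including the explicit families of Kaplan et al. [2009].
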